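\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\cE}{\mathcal E}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A monotone Newton iteration with an absolute global convergence rate for the ground states of discrete saturable nonlinear Schr\"odinger equations}
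\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvalue problem $A\bu+\Gamma\diag(\be-\be/(\ba+\bu^{[2]}))\bu=\lambda\bu$, $\|\bu\|=1$, of the discretized saturable nonlinear Schr\"odinger equation, where $A$ is an irreducible $M$-matrix of order $n$, $\ba>0$ and $\Gamma>0$. Liu's Newton--Noda iteration converges to its positive solution, but it uses a step size control and has no known global rate. For symmetric $A$ we give a Newton iteration in the density $\bu^{[2]}$ that needs one matrix factorization per step and no line search. Its vectors and eigenvalues decrease monotonically to the ground state, and the $\ell^1$ error of the density is known exactly at each step. With exact linear solves, this error converges quadratically and is at most $C\exp(-k/80)$ after $k$ steps. For the constant initial vector, $C$ is a polynomial in $n$, $\max(\ba)$ and $\|A\|_\infty/\Gamma$. For the five-point scheme on the unit square, with a coefficient bounded above and away from zero and a suitable start, $C$ is independent of the mesh. The analysis also covers the defocusing Gross--Pitaevskii nonlinearity. For nonsymmetric $A$ we prove that a full-step variant converges globally and quadratically, without a global rate.
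\end{abstract}

\section{Introduction}
Saturable nonlinear Schr\"odinger equations describe waves in media whose response levels off at high intensity. Let $\Gamma>0$ and let $a(x)>0$ be bounded. A ground state is a minimizer of
\[
\int|\nabla u|^2+\Gamma\Big[u^2-\ln\Big(1+\frac{u^2}{a(x)}\Big)\Big]dx\qquad\text{subject to}\qquad\int u^2dx=1,
\]
and it satisfies
\begin{equation}\label{eq:pde}
-\Delta u+\Gamma\Big(1-\frac1{a(x)+u^2}\Big)u=\lambda u .
\end{equation}
Finite differences with Dirichlet boundary conditions turn \eqref{eq:pde} into the nonlinear algebraic eigenvalue problem (NAEP)
\begin{equation}\label{eq:naep}
A\bu+\Gamma\diag\Big(\be-\frac{\be}{\ba+\bu^{[2]}}\Big)\bu=\lambda\bu,\qquad\bu^T\bu=1 .
\end{equation}
Here $A\in\mathbb R^{n\times n}$ is an irreducible $M$-matrix, $\ba>0$, $\be$ is the vector of ones, and $\bu^{[2]}$ is the entrywise square of $\bu$. The matrix of the standard scheme is symmetric. The task is to compute the eigenpair $(\bu_*,\lambda_*)$ with $\bu_*>0$.

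The closest earlier work is that of Liu \cite{Liu}. He combined Newton's method with the shift of Noda \cite{Noda} and proved that the resulting Newton--Noda iteration (NNI) preserves positivity, converges globally, and is locally quadratic. The steps of NNI are damped by parameters $\theta_k$, which in practice are found by halving. The global convergence proof uses compactness and gives no bound on the number of steps. In the experiments of \cite{Liu} this number grows with $\Gamma$, and it grows with $n$ when $\ba$ has entries below $1$.

NNI was carried over to other nonlinearities in \cite{DuLiu,HY}. For the Gross--Pitaevskii equation, Huang and Yang \cite{HY} also combined bisection in $\lambda$ with the monotone Newton iteration of Choi, Koltracht, McKenna and Savytska \cite{CKMS} for fixed $\lambda$. Their bound on the number of Newton steps is polynomial in the norm of the matrix and in the reciprocal of the smallest entry of the solution. For the same equation, global convergence to the ground state is known for gradient and splitting methods \cite{HP,LZZ}. The local rates of these methods depend on a spectral gap or on the condition number of a Hessian; see \cite{LZZ,ZZ} and the references there.

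We construct a method, the density Newton iteration (DNI), whose global rate is an absolute constant. A step consists of two linear solves with one $M$-matrix that has the sparsity pattern of $A$, as does a step of NNI. Let $A$ be symmetric, start from the constant vector, and put $h_k=\|\bu_k^{[2]}-\bu_*^{[2]}\|_1$. We prove the following for every $k\ge0$.
\begin{enumerate}
\item[(a)] The iterates satisfy $\bu_*\le\bu_{k+1}\le\bu_k$ and $\lambda_*\le\lambda_{k+1}\le\lambda_k$. Thus $h_k=\|\bu_k\|^2-1$ is computable. Moreover $\|\bu_k-\bu_*\|^2\le h_k$ and $\lambda_k-\lambda_*\le n\Gamma h_k$.
\item[(b)] The error obeys
\begin{equation}\label{eq:headline}
h_k\le12\,n^5(1+\max(\ba))^5\Big(1+\frac{\|A\|_\infty}{\Gamma}\Big)\exp(-k/80).
\end{equation}
\item[(c)] We have $h_{k+1}\le C_*h_k^2$ with an explicit constant $C_*$.
\end{enumerate}
By (b), the accuracy $h_k\le\varepsilon$ is reached in
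\[
O\big(\log n+\log(1+\max(\ba))+\log(1+\|A\|_\infty/\Gamma)+\log(1/\varepsilon)\big)
\]
steps. This count involves neither a spectral gap, nor $\min(\bu_*)$, nor $\min(\ba)$, and it does not grow with $\Gamma$. We know of no earlier logarithmic bound of this kind for \eqref{eq:naep} or for its Gross--Pitaevskii analogue, which our theorems also cover. Any other positive initial vector may be used. Since \cite{Liu} does not assume symmetry, we also show that for nonsymmetric $A$ the conclusions of \cite{Liu} hold with no step size at all, once NNI is written in the density. We do not prove (a) or (b) in that case.

Several ingredients are known. Convexity of the energy in the density is classical, see \cite{LSY}, and it underlies the numerical methods of \cite{BR,LR}. Monotone convergence of Newton's method for convex maps with inverse-positive Jacobians is also classical \cite{OR}. Inexact Newton steps find a root of a convex scalar function in logarithmically many iterations \cite{ABDFR}, and this fact motivated our analysis. We add two structural observations. First, each component of the residual, multiplied by $u_i$, is convex in the density, although the saturable term is not convex in $\bu$. Second, the curvature of the energy decreases along nonnegative directions. The second fact makes the eigenvalue a concave function of the mass and gives a computable amount by which $\lambda_k$ can safely be lowered.

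Section 2 defines DNI and proves positivity and monotonicity. Section 3 contains the estimates for one step, and Section 4 the convergence theorems. Section 5 evaluates the constants in three examples, and Section 6 concludes.

Vectors are written in bold face, and $\|\cdot\|$ is the $2$-norm. Inequalities, quotients and square roots of vectors are entrywise, and $\circ$ is the entrywise product. The largest and smallest entries of $\bv$ are $\max(\bv)$ and $\min(\bv)$. A $Z$-matrix has nonpositive off-diagonal entries. We use two standard facts about an irreducible $Z$-matrix $M$ \cite{BP}. It has exactly one positive unit eigenvector, which belongs to its simple eigenvalue of smallest real part. If $M\be>0$, then $M$ is a nonsingular $M$-matrix and $M^{-1}>0$.

\section{The density Newton iteration}
We treat the more general problem
\begin{equation}\label{eq:gen}
(A\bu)_i+f_i(u_i^2)u_i=\lambda u_i\quad(1\le i\le n),\qquad\bu^T\bu=1,\qquad\bu>0 .
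\end{equation}
Throughout, $A$ is an irreducible $Z$-matrix, $b_{ij}=-A_{ij}\ge0$ for $i\ne j$, and the following hypothesis holds.
\begin{quote}
(H) Each $f_i:[0,\infty)\to\mathbb R$ is concave, has a locally Lipschitz derivative, and satisfies $f_i'\ge c$ for a constant $c>0$. The function $t\mapsto tf_i(t)$ is convex.
\end{quote}
Symmetry of $A$ is assumed only where stated.

Problem \eqref{eq:gen} involves only the values of $f_i$ on $[0,1]$. To obtain \eqref{eq:naep}, set
\begin{equation}\label{eq:sat}
f_i(t)=\Gamma\Big(1-\frac1{a_i+t}\Big)\quad(0\le t\le1),\qquad f_i(t)=f_i(1)+f_i'(1)(t-1)\quad(t>1).
\end{equation}
On $[0,1]$ we have $(tf_i)''=2\Gamma a_i/(a_i+t)^3>0$. It follows that (H) holds with $c=\Gamma/(1+\max(\ba))^2$.

For a density $\brho>0$ write $\bu=\sqrt{\brho}$, and call $\be^T\brho$ its mass. Define
\[
\Phi_i(\brho)=A_{ii}-\sum_{j\ne i}b_{ij}\frac{u_j}{u_i}+f_i(\rho_i),\qquad R(\brho,\lambda)=\brho\circ(\Phi(\brho)-\lambda\be).
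\]
Then \eqref{eq:gen} reads $R(\brho,\lambda)=0$, $\be^T\brho=1$. Define matrices $H=H(\brho)$ and $K=K(\brho,\lambda)$ by
\begin{equation}\label{eq:HK}
(H\bz)_i=\frac12\sum_{j\ne i}b_{ij}u_iu_j(z_i-z_j)+\rho_i^2f_i'(\rho_i)z_i,\qquad K=H+\diag(R(\brho,\lambda)).
\end{equation}
Differentiation shows that $K$ is the Jacobian of $\bz\mapsto R(\brho\circ(\be+\bz),\lambda)$ at $\bz=0$.

\begin{lemma}\label{lem:K}
Let $\brho>0$, $\lambda\in\mathbb R$ and $\br=R(\brho,\lambda)$.
\begin{enumerate}
\item[\rm(i)] $R(\brho\circ(\be+\bz),\lambda)\ge\br+K\bz$ for all $\bz>-\be$.
\item[\rm(ii)] If $\br\ge0$, then $K^{-1}>0$. The vectors $\bp=K^{-1}\br$ and $\bq=K^{-1}\brho$ satisfy $0\le\bp<\be$ and $\bq>0$.
\item[\rm(iii)] If $\br\ge0$ and $A$ is symmetric, then $H$ and $K$ are symmetric, $\bz^TK\bz\ge\bz^TH\bz\ge c\|\brho\circ\bz\|^2$ for all $\bz$, and $\brho^T\bq\le n/c$.
\end{enumerate}
\end{lemma}

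\begin{proof}
(i) The function $R_i=(A_{ii}-\lambda)\rho_i-\sum_{j\ne i}b_{ij}\sqrt{\rho_i\rho_j}+\rho_if_i(\rho_i)$ is convex in $\brho$, so it lies above its tangent planes.

(ii) $K$ is an irreducible $Z$-matrix with $(K\be)_i=r_i+\rho_i^2f_i'(\rho_i)>0$. Hence $K^{-1}>0$. Also $K(\be-\bp)>0$, which gives $\bp<\be$.

(iii) We have $\bz^TH\bz=\frac12\sum_{i<j}b_{ij}u_iu_j(z_i-z_j)^2+\sum_i\rho_i^2f_i'(\rho_i)z_i^2$. This gives the first inequalities, and then $\brho^T\bq=\bq^TK\bq\ge c(\brho^T\bq)^2/n$.
\end{proof}

The next lemma collects standard facts. We include the short proof.

\begin{lemma}\label{lem:comp}
\begin{enumerate}
\item[\rm(i)] If $\brho,\bsig>0$ and $\Phi(\bsig)\le\Phi(\brho)$, then $\bsig\le\brho$.
\item[\rm(ii)] For each $t>-1$ there is exactly one pair $(\bsig(t),\mu(t))$ with
\[
\bsig(t)>0,\qquad\Phi(\bsig(t))=\mu(t)\be,\qquad\be^T\bsig(t)=1+t .
\]
In particular, \eqref{eq:gen} has exactly one solution, given by $\bu_*^{[2]}=\brho_*=\bsig(0)$ and $\lambda_*=\mu(0)$.
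\item[\rm(iii)] If $\bw>0$ has mass $1$, then $\min(\Phi(\bw))\le\lambda_*\le\max(\Phi(\bw))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $i$ maximize $\sigma_i/\rho_i$. Then $\sigma_j/\sigma_i\le\rho_j/\rho_i$ for all $j$. If $\sigma_i>\rho_i$, this gives $\Phi_i(\bsig)>\Phi_i(\brho)$, a contradiction.

(ii) Map a nonnegative $\bsig$ of mass $1+t$ to $(1+t)\bv^{[2]}$, where $\bv$ is the positive unit eigenvector of $A+\diag(f_i(\sigma_i))$. This is a continuous self-map of a simplex, and a Brouwer fixed point is a solution. Two solutions are ordered by (i). They have equal mass, so they coincide.

(iii) If either inequality failed, (i) would order $\bw$ and $\brho_*$. Then $\bw=\brho_*$, for which both inequalities hold.
\end{proof}

We call $(\brho,\lambda)$ \emph{admissible} if
\[
\brho>0,\qquad R(\brho,\lambda)\ge0,\qquad\lambda\ge\lambda_* .
\]
For such a pair, Lemma \ref{lem:comp}(i) gives $\brho\ge\brho_*$. Therefore
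\begin{equation}\label{eq:h}
h:=\be^T\brho-1=\|\brho-\brho_*\|_1\ge\|\bu-\bu_*\|^2 .
\end{equation}
If $h=0$, then the pair is $(\brho_*,\lambda_*)$.

Every $\bw>0$ of mass $1$ yields an admissible pair, namely
\begin{equation}\label{eq:start}
\lambda_0=\max(\Phi(\bw)),\qquad\brho_0=T\bw,\qquad T=1+\frac{\max(\Phi(\bw))-\min(\Phi(\bw))}{c\min(\bw)} .
\end{equation}
Indeed, $\lambda_0\ge\lambda_*$ by Lemma \ref{lem:comp}(iii), and $\Phi(T\bw)\ge\Phi(\bw)+c(T-1)\bw\ge\lambda_0\be$.

\begin{algorithm}[ht]
\caption{Density Newton iteration (DNI), for symmetric $A$}\label{alg}
\begin{enumerate}
\item Take an admissible pair $(\brho_0,\lambda_0)$, for instance \eqref{eq:start}.
\item \textbf{for} $k=0,1,2,\dots$
\item \quad Set $h_k=\be^T\brho_k-1$. If $h_k\le\mathrm{tol}$, return $\bu_k=\sqrt{\brho_k}$ and $\lambda_k$.
\item \quad With $\br_k=R(\brho_k,\lambda_k)$ and $K_k=K(\brho_k,\lambda_k)$, solve $K_k\bp_k=\br_k$ and $K_k\bq_k=\brho_k$.
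\item \quad With $y_k=\brho_k^T\bq_k$, $\eta_k=\br_k^T\bp_k$ and $\bar q_k=\max(\bq_k)$, set
\[
\delta_k=\max\Big\{0,\ \frac{h_k-2\sqrt{y_k\eta_k}}{y_k},\ \frac{h_k-\brho_k^T\bp_k-2\bar q_k\eta_k}{y_k+2\bar q_kh_k}\Big\},\qquad
\gamma_k=\delta_k\min\Big(\frac{\be-\bp_k}{\be+\delta_k\bq_k}\Big).
\]
\item \quad Set $\brho_{k+1}=\brho_k\circ(\be-\bp_k-\gamma_k\bq_k)$ and $\lambda_{k+1}=\lambda_k-\delta_k$.
\end{enumerate}
\end{algorithm}

The method is Algorithm \ref{alg}. The vector $\brho_k\circ(\be-\bp_k)$ is the full Newton iterate for $R(\cdot,\lambda_k)=0$, and the term $\gamma_k\bq_k$ anticipates the change of $\lambda$. The second entry in the definition of $\delta_k$ will give the global rate, and the third will give quadratic convergence.

When we discuss a single step, we drop the index $k$, denote the new pair by $(\brho^+,\lambda^+)$, and assume $h>0$.

\subsection{Positivity of $\brho_k$}

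\begin{theorem}\label{thm:pos}
Let $A$ be symmetric and let $(\brho,\lambda)$ be admissible. Then $0<\brho^+\le\brho$ and $R(\brho^+,\lambda^+)\ge0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:K}(ii), $\gamma\ge0$ and $\brho^+\le\brho$. The definition of $\gamma$ gives $\gamma(\be+\delta\bq)\le\delta(\be-\bp)$, that is, $\gamma\brho\le\delta\brho^+$. If $\delta>0$, then $\gamma>0$ and hence $\brho^+>0$. If $\delta=0$, then $\brho^+=\brho\circ(\be-\bp)>0$. Finally, Lemma \ref{lem:K}(i) gives
\[
R(\brho^+,\lambda^+)=R(\brho^+,\lambda)+\delta\brho^+\ge\br-K(\bp+\gamma\bq)+\delta\brho^+=\delta\brho^+-\gamma\brho\ge0 .\qedhere
\]
\end{proof}

\subsection{The choice of $\delta_k$}
To keep the iterates admissible, we must show that $\lambda^+\ge\lambda_*$. For symmetric $A$ define the energy
\[
E(\brho)=\bu^TA\bu+\sum_i\int_0^{\rho_i}f_i(t)\,dt .
\]
Then $\nabla E=\Phi$, and the second derivative of $E$ in the direction $\brho\circ\bz$ is $\bz^TH\bz\ge0$. So $E$ is convex, and $\bsig(t)$ minimizes $E$ among densities of mass $1+t$. Since $|\bv|^TA|\bv|\le\bv^TA\bv$ for all $\bv$, the vector $\bu_*$ is the discrete ground state.

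\begin{lemma}\label{lem:ray}
Let $A$ be symmetric, $\brho>0$ and $\bz\ge0$.
\begin{enumerate}
\item[\rm(i)] $E(\brho\circ(\be+\bz))\le E(\brho)+(\brho\circ\bz)^T\Phi(\brho)+\frac12\bz^TH(\brho)\bz$.
\item[\rm(ii)] If $\bsig=\brho\circ(\be-\bz)>0$ and $\tilde\bz=(\brho-\bsig)/\bsig$, then
\[
\bz^TH(\brho)\bz\le(\brho-\bsig)^T(\Phi(\brho)-\Phi(\bsig))\le\tilde\bz^TH(\bsig)\tilde\bz .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(\tau)=E(\brho\circ(\be+\tau\bz))$ on the interval where $\be+\tau\bz>0$. Then
\[
\phi''(\tau)=\frac12\sum_{i<j}\frac{b_{ij}u_iu_j(z_i-z_j)^2}{[(1+\tau z_i)(1+\tau z_j)]^{3/2}}+\sum_i\rho_i^2z_i^2f_i'\big(\rho_i(1+\tau z_i)\big).
\]
Since $\bz\ge0$ and each $f_i$ is concave, $\phi''$ is nonincreasing. Thus $\phi(1)\le\phi(0)+\phi'(0)+\frac12\phi''(0)$, which is (i). Likewise $\phi''(0)\le\phi'(0)-\phi'(-1)\le\phi''(-1)$, which is (ii).
\end{proof}

\begin{theorem}\label{thm:mono}
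Let $A$ be symmetric. If $(\brho,\lambda)$ is admissible, then $\delta\le\lambda-\lambda_*$. Consequently all iterates of DNI are admissible, and
\[
\brho_*\le\brho_{k+1}\le\brho_k,\qquad\lambda_*\le\lambda_{k+1}\le\lambda_k .
\]
\end{theorem}

\begin{proof}
Put $d=\lambda-\lambda_*\ge0$ and write $\brho_*=\brho\circ(\be-\bz)$. Then $0\le\bz<\be$ and $\brho^T\bz=h$. Set
\begin{equation}\label{eq:G}
G=(\brho-\brho_*)^T(\Phi(\brho)-\Phi(\brho_*))=\br^T\bz+dh,\qquad Z=(\bz^TK\bz)^{1/2}.
\end{equation}
Lemma \ref{lem:ray}(ii) and $z_i^2\le z_i$ give the first of the following inequalities. The other two are the Cauchy--Schwarz inequality for $K$:
\begin{equation}\label{eq:Z}
Z^2\le2\br^T\bz+dh,\qquad\br^T\bz=\bp^TK\bz\le\sqrt\eta\,Z,\qquad h=\bq^TK\bz\le\sqrt y\,Z .
\end{equation}

We first bound the second entry in the definition of $\delta$. If it is positive, then $Z\ge h/\sqrt y>2\sqrt\eta$, and
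\[
dh\ge Z(Z-2\sqrt\eta)\ge\frac h{\sqrt y}\Big(\frac h{\sqrt y}-2\sqrt\eta\Big)=h\,\frac{h-2\sqrt{y\eta}}{y}.
\]
So this entry is at most $d$.

For the third entry, let $\bQ=R(\brho_*,\lambda)-\br+K\bz$. By Lemma \ref{lem:K}(i), $\bQ\ge0$. Since $R(\brho_*,\lambda)=-d\brho_*$, we have
\begin{equation}\label{eq:zp}
K(\bz-\bp)=\bQ+d\brho_* .
\end{equation}
Put $\bv=\bu_*/\bu$, $\bx=\brho-\brho_*$ and $g_i=f_i(\rho_i)-f_i(\rho_{*i})$. Direct calculation gives
\begin{align*}
\be^T\bQ&=\sum_{i<j}b_{ij}u_iu_j(v_i-v_j)^2+\sum_i\big(\rho_if_i'(\rho_i)x_i-\rho_{*i}g_i\big),\\
G&=\sum_{i<j}b_{ij}u_iu_j(v_i-v_j)^2\Big(1+\frac1{v_iv_j}\Big)+\sum_ix_ig_i .
\end{align*}
By concavity, $f_i'(\rho_i)x_i\le g_i$. Hence $\be^T\bQ\le G$. Next, \eqref{eq:Z} gives
\[
\br^T\bz\le\eta+\tfrac14Z^2\le\eta+\tfrac12\br^T\bz+\tfrac14dh .
\]
So $\br^T\bz\le2\eta+\frac12dh$, and $G\le2\eta+2dh$. Multiplying \eqref{eq:zp} by $\bq^T$, we obtain
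\[
h-\brho^T\bp=\bq^T\bQ+d\,\bq^T\brho_*\le\bar q\,(2\eta+2dh)+dy .
\]
This says that the third entry is at most $d$. The remaining assertions follow by induction from Theorem \ref{thm:pos}.
\end{proof}

\section{Some basic properties of DNI}
In this section $A$ is symmetric. We use the constants
\begin{equation}\label{eq:const}
\ell=\frac cn,\qquad\Lambda=\sum_i\rho_{*i}^2f_i'(\rho_{*i}),\qquad\chi=\frac\Lambda\ell .
\end{equation}
The algorithm does not need $\Lambda$ or $\chi$. We first show that the eigenvalue is a concave function of the mass.

\begin{lemma}\label{lem:mu}
\begin{enumerate}
\item[\rm(i)] The functions $\bsig(t)$ and $\mu(t)$ are continuously differentiable, $\mu$ is concave, and $\ell\le\mu'(t)\le\Lambda$ for $t\ge0$. In particular $\chi\ge1$.
\item[\rm(ii)] If $(\brho,\lambda)$ is admissible, then $\lambda=\mu(\bar t)$ for some $\bar t\in[0,h]$, and $\bsig(\bar t)\le\brho$. Hence
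\begin{equation}\label{eq:lam}
\lambda_*\le\lambda\le\mu(h)\le\lambda_*+\Lambda h .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\bsig=\bsig(t)$ and $H=H(\bsig)$. In the variables $(\bz,\lambda)$, the Jacobian of $(R,\be^T\brho)$ at $(\bsig,\mu(t))$ is
\begin{equation}\label{eq:border}
\begin{bmatrix}H&-\bsig\\ \bsig^T&0\end{bmatrix}.
\end{equation}
It is nonsingular because $H^{-1}>0$. The implicit function theorem and uniqueness give differentiability, with $\mu'(t)=1/(\bsig^TH^{-1}\bsig)$. Lemma \ref{lem:K}(iii) gives $\mu'\ge\ell$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\mu'(t)(\bsig^T\bz)^2\le\bz^TH\bz\qquad\text{for all }\bz .
\end{equation}
The choice $t=0$, $\bz=\be$ gives $\mu'(0)\le\Lambda$.

Let $s<t$. By Lemma \ref{lem:comp}(i), $\bsig(s)=\bsig\circ(\be-\bz)$ with $\bz\ge0$ and $\bsig^T\bz=t-s$. Then \eqref{eq:CS} and Lemma \ref{lem:ray}(ii) give
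\[
\mu'(t)(t-s)\le\mu(t)-\mu(s).
\]
So, for each $s$, the slope $(\mu(t)-\mu(s))/(t-s)$ is nonincreasing in $t>s$. Hence $\mu$ is concave, and $\mu'(t)\le\Lambda$ for $t\ge0$.

(ii) By (i), $\mu$ maps $[0,\infty)$ onto $[\lambda_*,\infty)$. So $\lambda=\mu(\bar t)$ with $\bar t\ge0$. Lemma \ref{lem:comp}(i) gives $\bsig(\bar t)\le\brho$, whence $\bar t\le h$.
\end{proof}

Let $L_\lambda(\brho)=E(\brho)-\lambda\be^T\brho$. This function is convex. For an admissible pair its minimum is attained at $\bsig(\bar t)$, and we define
\[
\cE=\cE(\brho,\lambda)=L_\lambda(\brho)-\min L_\lambda\ge0 .
\]
This quantity measures how far $\brho$ is from solving the equation at the current value of $\lambda$.

\begin{lemma}\label{lem:energy}
Let $(\brho,\lambda)$ be admissible. Then
\begin{enumerate}
\item[\rm(i)] $\cE\le\be^T\br$ and $\cE\le2\eta$;
\item[\rm(ii)] $\cE(\brho^+,\lambda^+)\le\cE-\frac12\eta+h\delta$.
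\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\bsig(\bar t)=\brho\circ(\be-\bz)$ with $0\le\bz<\be$. Convexity gives $\cE\le\br^T\bz\le\be^T\br$. By Lemma \ref{lem:ray}(ii), $\bz^TH\bz\le\br^T\bz$, and so $\bz^TK\bz\le2\br^T\bz$. Hence
\[
(\br^T\bz)^2\le\eta\,\bz^TK\bz\le2\eta\,\br^T\bz,
\]
which gives $\br^T\bz\le2\eta$.

(ii) For $0\le\tau\le1$ let $\brho(\tau)=\brho\circ(\be-\tau\bp)$. Lemma \ref{lem:K}(i) gives $R(\brho(\tau),\lambda)\ge(1-\tau)\br\ge0$. Therefore
\[
\frac d{d\tau}L_\lambda(\brho(\tau))=-\sum_i\frac{p_iR_i(\brho(\tau),\lambda)}{1-\tau p_i}\le-(1-\tau)\eta,
\]
and $L_\lambda(\brho(1))\le L_\lambda(\brho)-\eta/2$. We have $\brho^+\le\brho(1)$, and $\nabla L_{\lambda^+}(\brho^+)\ge0$ by Theorem \ref{thm:pos}. Convexity now gives
\[
L_{\lambda^+}(\brho^+)\le L_{\lambda^+}(\brho(1))\le L_\lambda(\brho)-\tfrac12\eta+\delta(1+h).
\]
Since $\lambda^+\ge\lambda_*$, the minimizer of $L_{\lambda^+}$ has mass at least $1$. Thus $\min L_{\lambda^+}\ge\min L_\lambda+\delta$. Subtracting proves (ii).
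\end{proof}

The last lemma shows that $\delta$ and $\eta$ cannot both be small.

\begin{lemma}\label{lem:progress}
If $(\brho,\lambda)$ is admissible, then $h\,(\mu(2h)-\lambda)\le2h\delta+13\eta$.
\end{lemma}

\begin{proof}
We have $\frac d{dt}L_\lambda(\bsig(t))=\mu(t)-\lambda$. This function of $t$ is concave, and it is nonnegative at $t=h$ by \eqref{eq:lam}. Hence
\[
\frac h2(\mu(2h)-\lambda)\le\int_h^{2h}(\mu(t)-\lambda)\,dt\le L_\lambda(\bsig(2h))-\min L_\lambda .
\]
The density $\brho\circ(\be+(h/y)\bq)$ has mass $1+2h$, so its value of $L_\lambda$ is at least $L_\lambda(\bsig(2h))$. Also $\br^T\bq\le\sqrt{y\eta}$ and $\bq^TH\bq\le y$. Lemmas \ref{lem:ray}(i) and \ref{lem:energy}(i) therefore give
\[
L_\lambda(\bsig(2h))-\min L_\lambda\le\cE+\frac hy\br^T\bq+\frac{h^2}{2y^2}\bq^TH\bq\le2\eta+\frac hy\sqrt{y\eta}+\frac{h^2}{2y}.
\]
Put $\omega=\sqrt{y\eta}/h$, so that $\delta\ge(1-2\omega)h/y$. Using $(1-3\omega)^2\ge0$, we conclude that
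\[
h(\mu(2h)-\lambda)\le\frac{h^2}y(1+2\omega+4\omega^2)\le\frac{h^2}y\big(2(1-2\omega)+13\omega^2\big)\le2h\delta+13\eta .\qedhere
\]
\end{proof}

\section{Convergence analysis}

\subsection{Global convergence of DNI}
The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $A$ be a symmetric irreducible $Z$-matrix, let {\rm(H)} hold, and let $(\brho_0,\lambda_0)$ be admissible. Then the iterates of DNI satisfy, for every $k\ge0$,
\begin{equation}\label{eq:main}
\|\brho_k-\brho_*\|_1=h_k\le C_0\exp(-k/80),\qquad C_0=2\chi\Big(h_0+2\sqrt{\be^T\br_0/\ell}\Big).
\end{equation}
Moreover $\|\bu_k-\bu_*\|^2\le h_k$ and $0\le\lambda_k-\lambda_*\le\Lambda h_k$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:mono}, \eqref{eq:h} and \eqref{eq:lam}, only the inequality in \eqref{eq:main} remains to be proved. The sequence $h_k$ is nonincreasing, and it suffices to consider indices with $h_k>0$. Define
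\[
\Theta_0=\frac\ell{h_0},\qquad\Theta_{k+1}=\Theta_k+\frac{\delta_k}{h_k^2}.
\]

\emph{Step 1.} We claim that
\begin{equation}\label{eq:Theta}
\Theta_kh_k^2\le\mu(2h_k)-\lambda_k\le2\Lambda h_k .
\end{equation}
The second inequality follows from $\lambda_k\ge\mu(0)$ and $\mu'\le\Lambda$. The first holds for $k=0$, because $\mu(2h_0)-\lambda_0\ge\mu(2h_0)-\mu(h_0)\ge\ell h_0$.

Suppose it holds for $k$, and let $\psi(t)=\mu(2t)-\lambda_{k+1}$. For $t\ge h_{k+1}$ we have $\mu(t)\ge\lambda_{k+1}$ by \eqref{eq:lam}. Concavity of $\mu$ then gives
\[
\psi(t)\ge\mu(2t)-\mu(t)\ge t\mu'(2t)=\tfrac12t\psi'(t).
\]
Thus $\psi(t)/t^2$ is nonincreasing for $t\ge h_{k+1}$, and
\[
\frac{\psi(h_{k+1})}{h_{k+1}^2}\ge\frac{\psi(h_k)}{h_k^2}=\frac{\mu(2h_k)-\lambda_k+\delta_k}{h_k^2}\ge\Theta_{k+1}.
\]
This proves \eqref{eq:Theta}.

\emph{Step 2.} Let $W_k=\cE(\brho_k,\lambda_k)+\frac14\Theta_kh_k^3$. Lemma \ref{lem:energy}(i), \eqref{eq:Theta} and Lemma \ref{lem:progress} give
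\[
W_k\le2\eta_k+\tfrac14(2h_k\delta_k+13\eta_k)=\tfrac{21}4\eta_k+\tfrac12h_k\delta_k .
\]
Using Lemma \ref{lem:energy}(ii) and $h_{k+1}\le h_k$, and then the last inequality, we get
\[
W_{k+1}\le W_k-\tfrac12\eta_k+\tfrac54h_k\delta_k\le\tfrac{19}{21}W_k+\tfrac{109}{84}h_k\delta_k .
\]
Put $\alpha_k=\delta_k/(\Theta_kh_k^2)$. Then $\Theta_{k+1}=(1+\alpha_k)\Theta_k$ and $h_k\delta_k=\alpha_k\Theta_kh_k^3\le4\alpha_kW_k$. Hence
\[
W_{k+1}\le\tfrac{19}{21}\big(1+\tfrac{109}{19}\alpha_k\big)W_k\le\tfrac{19}{21}(1+\alpha_k)^6W_k,
\]
that is,
\begin{equation}\label{eq:potential}
\frac{W_{k+1}}{\Theta_{k+1}^6}\le\frac{19}{21}\,\frac{W_k}{\Theta_k^6}.
\end{equation}

\emph{Step 3.} By \eqref{eq:Theta}, $\Theta_k\le2\Lambda/h_k$. Together with \eqref{eq:potential} and Lemma \ref{lem:energy}(i), this gives
\[
\frac{h_k^8}{4(2\Lambda)^5}\le\frac{h_k^3}{4\Theta_k^5}\le\frac{W_k}{\Theta_k^6}\le\Big(\frac{19}{21}\Big)^k\Big(\be^T\br_0+\frac{\ell h_0^2}4\Big)\frac{h_0^6}{\ell^6}.
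\]
Therefore $h_k^8\le32\chi^5(h_0^2+4\be^T\br_0/\ell)^4(19/21)^k$. Take eighth roots, and use $\chi\ge1$ and $\ln(21/19)>1/10$.
\end{proof}

The vectors $\bu_k$ have norm at least $1$. Normalizing them is the projection onto the unit ball, so it does not increase their distance from $\bu_*$.

\subsection{Quadratic convergence of DNI}

\begin{theorem}\label{thm:quad}
Under the assumptions of Theorem \ref{thm:main}, for every $k\ge0$,
\[
h_{k+1}\le C_*h_k^2,\qquad C_*=\frac{\|A\|_\infty/c+4\chi^2}{\min(\brho_*)^3}.
\]
For $0<\varepsilon\le1/2$, the accuracy $h_k\le\varepsilon$ is reached within $\lceil80\ln(1+2C_0C_*)\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps.
\end{theorem}

\begin{proof}
We use the notation of the proof of Theorem \ref{thm:mono}, and put $\nu=\min(\brho_*)\le1$ and $\bar p=\max(\bp)$. The definitions of $\delta$ and $\gamma$ give
\[
h-\brho^T\bp\le\delta y+2\bar q(\eta+\delta h),\qquad\gamma\ge\delta(1-\bar p-\delta\bar q).
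\]
Hence
\begin{equation}\label{eq:hplus}
h^+=h-\brho^T\bp-\gamma y\le2\bar q(\eta+\delta h)+\delta y(\bar p+\delta\bar q).
\end{equation}

By \eqref{eq:zp}, $\bp\le\bz$. So $\bar p\le h/\nu$, and $\eta+\delta h\le\br^T\bz+dh=G$. The entries of $(\brho-\brho_*)/\brho_*$ lie in $[0,h/\nu]$. The upper bound in Lemma \ref{lem:ray}(ii) thus yields
\[
G\le\frac{h^2}{\nu^2}\Big(\frac12\sum_{i<j}b_{ij}u_{*i}u_{*j}+\Lambda\Big)\le\frac{h^2}{\nu^2}\Big(\frac{\|A\|_\infty}4+\Lambda\Big).
\]
From $K\be\ge c\nu\brho$ we get $\bar q\le1/(c\nu)$. Finally, $\delta\le\Lambda h$ and $y\le1/\ell$. Inserting these bounds in \eqref{eq:hplus}, and using $\Lambda/c\le\chi$ and $\chi\ge1$, we find
\[
h^+\le h^2\Big(\frac{\|A\|_\infty/2+2\Lambda}{c\nu^3}+\frac\chi\nu+\frac{\chi\Lambda}{c\nu}\Big)\le C_*h^2 .
\]

For $k_1=\lceil80\ln(1+2C_0C_*)\rceil$, Theorem \ref{thm:main} gives $C_*h_{k_1}\le1/2$. Then $h_{k_1+j}\le C_*h_{k_1+j}\le2^{-2^j}$.
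\end{proof}

Since $2\min(\bu_*)\|\bu_k-\bu_*\|\le h_k\le2\|\bu_0\|\,\|\bu_k-\bu_*\|$, the vectors $\bu_k$ also converge quadratically.

\subsection{Nonsymmetric matrices}
Without symmetry there is no energy, but Lemma \ref{lem:K}(i), (ii) and Lemma \ref{lem:comp} still hold. They suffice to remove the step size from NNI. Given $\brho_0>0$ of mass $1$, set
\begin{equation}\label{eq:full}
\lambda_k=\min(\Phi(\brho_k)),\qquad\delta_k=\frac{\brho_k^T\bp_k}{\brho_k^T\bq_k},\qquad\brho_{k+1}=\brho_k\circ(\be-\bp_k+\delta_k\bq_k),
\end{equation}
with $\bp_k$ and $\bq_k$ as in step 4 of Algorithm \ref{alg}. This is Liu's iteration written in the density, with $\theta_k=1$. Once monotonicity is established, the proof below follows the scheme of \cite{Liu}.

\begin{theorem}\label{thm:nonsym}
Let $A$ be an irreducible $Z$-matrix and let {\rm(H)} hold. For every $\brho_0>0$ of mass $1$, the iterates \eqref{eq:full} are positive and have mass $1$. Unless $\brho_k=\brho_*$, we have $\lambda_k<\lambda_{k+1}\le\lambda_*$. Moreover $\brho_k\to\brho_*$ quadratically, and $\lambda_*-\lambda_k=O(\|\brho_k-\brho_*\|)$.
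\end{theorem}

\begin{proof}
The choice of $\lambda_k$ gives $\br_k\ge0$. By Lemma \ref{lem:K}(ii), $\delta_k\ge0$ and $\brho_{k+1}>0$, and $\delta_k=0$ only if $\br_k=0$. The choice of $\delta_k$ preserves the mass. Lemma \ref{lem:K}(i) gives $R(\brho_{k+1},\lambda_k)\ge\delta_k\brho_k$. With $\brho_{k+1}\le\be$ and Lemma \ref{lem:comp}(iii), it follows that
\begin{equation}\label{eq:inc}
\lambda_k+\delta_k\min(\brho_k)\le\lambda_{k+1}\le\lambda_* .
\end{equation}

Since $\Phi(\brho_k)\ge\lambda_0\be$, every iterate satisfies $b_{ij}u_j/u_i\le A_{ii}+f_i(1)-\lambda_0$ for $i\ne j$. By irreducibility, all ratios $u_j/u_i$ are bounded uniformly in $k$. So $\min(\brho_k)$ is bounded away from zero, and \eqref{eq:inc} gives $\delta_k\to0$. At any limit point $\brho$ of the iterates, continuity yields $\brho^TK^{-1}\br=0$, where $\lambda=\min(\Phi(\brho))$. As $K^{-1}>0$ and $\br\ge0$, we get $\br=0$, and so $\brho=\brho_*$. Thus the whole sequence converges.

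Since $\Phi$ is Lipschitz near $\brho_*$, we have $\lambda_*-\lambda_k=O(\|\brho_k-\brho_*\|)$. The pair $(\brho_{k+1},\lambda_k+\delta_k)$ is the Newton iterate from $(\brho_k,\lambda_k)$ for the system $R=0$, $\be^T\brho=1$. The Jacobian of this system is locally Lipschitz. It is nonsingular at the solution, since the argument for \eqref{eq:border} used only $H^{-1}>0$. Hence
\[
\|\brho_{k+1}-\brho_*\|=O\big(\|\brho_k-\brho_*\|^2+|\lambda_k-\lambda_*|^2\big)=O(\|\brho_k-\brho_*\|^2).\qedhere
\]
\end{proof}

\section{Examples}
We now bound the constant $C_0$ of Theorem \ref{thm:main} in terms of the data. For the start \eqref{eq:start}, the inequality $\Phi(\bw)\le\lambda_0\be$ and the concavity of $f_i$ give
\begin{equation}\label{eq:r0}
h_0\le T,\qquad\be^T\br_0\le\sum_iTw_i\big(f_i(Tw_i)-f_i(w_i)\big)\le T^2\sum_iw_i^2f_i'(w_i).
\end{equation}

The first example is NAEP \eqref{eq:naep}. The choice $\bw=\be/n$ gives \eqref{eq:headline}.

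\begin{corollary}\label{cor:sat}
Let $A$ be a symmetric irreducible $Z$-matrix, $\ba>0$ and $\Gamma>0$. Let $\bw>0$ have mass $1$, and put $N=(1+\max(\ba))/\min(\bw)$. Then DNI with \eqref{eq:sat} and \eqref{eq:start} satisfies
\[
h_k\le12N^5\Big(1+\frac{\|A\|_\infty}\Gamma\Big)\exp(-k/80),\qquad0\le\lambda_k-\lambda_*\le n\Gamma h_k .
\]
\end{corollary}

\begin{proof}
On $[0,1]$ we have $t^2f_i'(t)\le\Gamma$. So $\Lambda$ and the last sum in \eqref{eq:r0} are at most $n\Gamma$. Also $n\Gamma/\ell=n^2(1+\max(\ba))^2\le N^2$. Hence $\chi\le N^2$ and $C_0\le2N^2(T+2TN)\le6N^3T$. Furthermore,
\[
\max(\Phi(\bw))-\min(\Phi(\bw))\le\frac{2\|A\|_\infty+\Gamma}{\min(\bw)} .
\]
Therefore $T\le1+N^2(1+2\|A\|_\infty/\Gamma)\le2N^2(1+\|A\|_\infty/\Gamma)$.
\end{proof}

The second example is the discrete Gross--Pitaevskii problem of \cite{HY}. The trapping potential is part of the diagonal of $A$.

\begin{corollary}\label{cor:gp}
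Let $A$ be a symmetric irreducible $Z$-matrix, and let $f_i(t)=\beta t$ with $\beta>0$. Then DNI with \eqref{eq:start} and $\bw=\be/n$ satisfies
\[
h_k\le12n^{5/2}\Big(1+\frac{\|A\|_\infty}\beta\Big)\exp(-k/80),\qquad0\le\lambda_k-\lambda_*\le\beta h_k .
\]
\end{corollary}

\begin{proof}
Here $c=\beta$, $\Lambda\le\beta$ and $\chi\le n$. By \eqref{eq:r0}, $\be^T\br_0/\ell\le nT^2$, and so $C_0\le6n^{3/2}T$. Finally $T\le1+2n\|A\|_\infty/\beta$.
\end{proof}

In the last example the dependence on $n$ disappears. Consider \eqref{eq:pde} on $(0,1)^2$ with Dirichlet boundary conditions and $0<a_-\le a(x)\le a_+$. Let $A$ be the five-point matrix of $-\Delta$ with mesh width $s$, so that $ns^2\le1$, and let $a_i$ be the nodal values of $a$. The discrete form of $\int u^2=1$ is $\bu^T\bu=1$ when $\bu/s$ is the vector of nodal values. The scheme is then \eqref{eq:gen} with
\begin{equation}\label{eq:scaled}
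f_i(t)=\Gamma\Big(1-\frac1{a_i+t/s^2}\Big),
\end{equation}
and $h_k$ is the discrete $L^1$ error of the density. Put
\[
P=2\pi^2+\frac\Gamma{a_-},\qquad\tilde c=\frac\Gamma{(a_++P^2)^2},\qquad\tau=\frac{P^{3/2}}{\sqrt{\tilde c}} .
\]

\begin{corollary}\label{cor:mesh}
In this setting, replace $f_i$ for $t>s^2P^2$ by its tangent at $s^2P^2$. This does not change $(\brho_*,\lambda_*)$. The pair
\[
\brho_0=(s\tau A^{-1}\be)^{[2]},\qquad\lambda_0=2\pi^2+\Gamma
\]
is admissible. DNI started from it satisfies $h_k+\lambda_k-\lambda_*\le C\exp(-k/80)$, where $C$ depends only on $\Gamma$, $a_-$ and $a_+$.
\end{corollary}

\begin{proof}
The orthonormal sine eigenvectors of $A$ have entries of modulus at most $2s$. The eigenvalue with indices $(j,l)$ is at least $4(j^2+l^2)\ge8jl$, and the smallest eigenvalue is at most $2\pi^2$. Expansion in this basis gives
\begin{equation}\label{eq:green}
\|A^{-1}\bv\|_\infty\le2s\Big(\sum_{j,l\ge1}(8jl)^{-2}\Big)^{1/2}\|\bv\|\le s\|\bv\| .
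\end{equation}

Let $(\bu_*,\lambda_*)$ be the solution for \eqref{eq:scaled}. It exists and is unique by Lemma \ref{lem:comp}, applied with the tangent continuation at $t=1$. The number $\lambda_*$ is the smallest eigenvalue of $A+\diag(f_i(\rho_{*i}))$, and $\Gamma-\Gamma/a_-\le f_i(\rho_{*i})\le\Gamma$. Hence $\lambda_*\le\lambda_0$ and $|\lambda_*-f_i(\rho_{*i})|\le P$. So $\|A\bu_*\|\le P$, and \eqref{eq:green} gives $\max(\brho_*)\le s^2P^2$. Thus the same pair solves the modified problem.

The modified functions satisfy (H) with $c=\tilde c/s^2$, so $\ell\ge\tilde c$. For $t\le s^2P^2$ we have $tf_i'(t)\le\Gamma/(4a_-)$, so $\Lambda\le\Gamma/(4a_-)$.

Let $\bv=\tau A^{-1}\be$. By \eqref{eq:green}, $0<\bv\le\tau\be$. The $i$th entry of $\br_0$ is
\[
s^2v_i\big[\tau+(f_i(s^2v_i^2)-\lambda_0)v_i\big],\qquad\text{where}\quad-P+\tilde cv_i^2\le f_i(s^2v_i^2)-\lambda_0\le\Gamma v_i^2 .
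\]
For all $v\ge0$ we have $\tau-Pv+\tilde cv^3\ge0$, as one sees by treating $v\le\sqrt{P/\tilde c}$ and $v>\sqrt{P/\tilde c}$ separately. So $\br_0\ge0$, and the pair is admissible. Finally $h_0\le\tau^2$ and $\be^T\br_0\le\tau^2+\Gamma\tau^4$. Theorem \ref{thm:main} completes the proof.
\end{proof}

\section{Conclusion}
For a symmetric irreducible $M$-matrix, DNI computes the ground state of the discrete saturable problem with one factorization per step and no line search. Like NNI, it preserves positivity, has monotone eigenvalue approximations, and converges quadratically. In addition, its density error is known exactly and is bounded by $C_0\exp(-k/80)$ from the first step on. The data enter the iteration count only through the additive term $80\ln C_0$. We have not optimized the constant $80$.

The results assume exact linear solves, and we report no numerical experiments. Mesh independence is proved for the linear bound, not for the quadratic constant $C_*$. For nonsymmetric matrices we obtain global and quadratic convergence with full steps. Whether an absolute rate can be achieved in that case is left open.

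\end{document}
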